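# Beyond Definability: Prime Residuals and the Complexity of Second Level Algebraic Model Counting

Claude

*Autonomous unpublished manuscript*

*Every result whose proof is sketched in the main text is proved in full in Appendix A.*

**Abstract.** Second level algebraic model counting (2AMC) nests one semiring aggregation inside another. It covers MAP inference, expected utility maximization and probabilistic inference with stable models. Knowledge compilation handles it by constraining the circuit, and definability is known to relax these constraints. We study how far logical structure can be exploited when the transformation between the semirings is multiplicative.

Fix the outer variables in all possible ways and split each residual theory into independent prime factors. Let $r$ be the largest number of different factors that contain the same inner variable. We solve 2AMC on any structured sd-DNNF of size $s$, whatever its variable order, in time $s^{O(\log 2r)}$, provided the outer semiring is selective or embeds in a $\mathbb Q$-algebra. The exponent is optimal under the Exponential Time Hypothesis. Conversely, every theory has an instance on which deterministic algorithms that use the transformation as a black box need $r$ calls to it. Every theory also has literal probabilities for which exact normalized inference needs $r-2$ output bits.

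For classes of bounded treewidth this gives an unconditional dichotomy. Polynomial time black-box 2AMC, polynomial time exact normalized inference and polynomial size $\mathbf X$-deterministic circuits each exist if and only if $r$ is polynomially bounded. For classes defined by an MSO formula on trees, $r$ grows polynomially or exponentially, and it is decidable which.

## 1 Introduction

Much of quantitative logic programming reduces to algebraic model counting (AMC), which takes polynomial time once the theory has been compiled into an sd-DNNF (Kimmig et al. 2017). Tasks that maximize or normalize on top of a sum need more. Kiesel, Totis and Kimmig (2022) unified them as *second level* AMC (2AMC). Here, an inner count is computed for each assignment to the outer variables $\mathbf X$, transformed into a second semiring, and aggregated again.

Ordinary compilation does not suffice for this, as MAP is NP-hard already at bounded treewidth (Park and Darwiche 2004). One remedy is to decide $\mathbf X$ first (Oztok et al. 2016), which can enlarge the circuit exponentially. Kiesel et al. observed that inner variables *defined* by $\mathbf X$ can be exempted from this order when the transformation respects multiplication. Wang et al. (2024) then showed that the order condition alone does not guarantee correct evaluation. They also showed that for multiplicative transformations it can be replaced by $\mathbf X$-determinism (Choi et al. 2020).

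These are sufficient conditions on circuits. They leave open which *theories* have an easy second level, and whether some property other than definability could lead to further exponential savings.

We answer both questions with one parameter. Conditioning on $\mathbf X$ leaves a residual theory, which splits uniquely into prime factors over disjoint variables. The *prime count* $r$ is the largest number of different factors, over all residuals, that contain one inner variable. A defined variable lies in at most two factors, namely its literals. In general the factors can be large, and their scopes can change with the assignment.

For multiplicative transformations we prove the following.

- **Every inner variable can be made defined.** Replacing each inner variable by the name of its prime factor turns 2AMC into AMC. Across any bipartition of the variables, this raises the rank of the theory from $w$ to at most $w^{O(\log 2r)}$ (Theorem 8).
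- **Order constraints can be dropped.** If the outer semiring is selective or embeds in a $\mathbb Q$-algebra, 2AMC takes time $s^{O(\log 2r)}$ on any OBDD, SDD or structured sd-DNNF of size $s$. On a CNF $\mathcal T$ of ordinary treewidth $k$, it takes time $\mathrm{poly}(|\mathcal T|)\cdot(2r)^{O(k)}$ (Theorem 10).
- **The prime count is a lower bound on every theory.** It bounds the number of black-box calls to the transformation, and the output length of exact normalized inference with weighted inner literals (Theorems 11 and 12). The exponent $\log r$ is optimal under ETH (Theorem 13).
- **At bounded treewidth the bounds meet.** We characterize the classes on which these two problems are tractable, and show that they are exactly the classes with small $\mathbf X$-deterministic circuits. The criterion is decidable for MSO formulas on trees (Theorems 14 and 15).

A qualitative relative of our characterization is the theorem of Bell and Smertnig (2021), by which a weighted automaton over a field has an unambiguous equivalent if its nonzero values lie in a finitely generated multiplicative group. We need size bounds for individual theories and use different methods.

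## 2 Preliminaries

We identify a theory with its 0/1-valued function. Throughout, $\mathcal T$ is a satisfiable theory over $n\ge2$ variables, partitioned into outer variables $\mathbf X$ and inner variables $\mathbf Y\neq\emptyset$. For an assignment $\mathbf x$ to $\mathbf X$, the *residual* $\mathcal T|_{\mathbf x}$ is a theory over $\mathbf Y$. Logarithms are binary.

**Definition 1 (2AMC; Kiesel et al. 2022).** An instance $A$ on $\mathcal T$ consists of commutative semirings $\mathcal S_I,\mathcal S_O$, labels $\alpha_I,\alpha_O$ for the inner and outer literals, and a transformation $t:S_I\to S_O$ that maps zero to zero. For a theory $R$ over inner variables, let $\mathit{val}(R)=\bigoplus^I_{\mathbf m\models R}\bigotimes^I_{l\in\mathbf m}\alpha_I(l)$. Then
$$\mathrm{2AMC}(A)=\bigoplus\nolimits^O_{\mathbf x}\Big(\bigotimes\nolimits^O_{l\in\mathbf x}\alpha_O(l)\Big)\otimes^O t\big(\mathit{val}(\mathcal T|_{\mathbf x})\big).$$

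We call $A$ *multiplicative* if $t$ is a homomorphism of the multiplicative monoids. We call $\mathcal S_O$ *admissible* if it is selective, i.e., $a\oplus b\in\{a,b\}$, or if it is a subsemiring of a commutative $\mathbb Q$-algebra. Operations and equality tests in these structures have unit cost, as do calls to $t$.

The three tasks of Kiesel et al. are multiplicative and have admissible outer semirings.

- For MAP, $t$ is the identity from the probability semiring to the max-times semiring.
- For maximum expected utility (MEU), take $t(p,e)=e/p$ and $t(0,e)=-\infty$, from the expected utility semiring to the max-plus semiring. This agrees with their transformation on all inner sums, since these have $p\in\{0,1\}$.
- For stable model inference (SUCC$^{sm}$), the inner values are pairs with componentwise operations, $t(a,b)=a/b$ and $t(a,0)=0$. The outer semiring is $(\mathbb Q_{\ge0},+,\cdot)$.

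We also use a weighted form of the last task. In *normalized inference* we are given a query $q\in\mathbf Y$ and rational probabilities $\alpha(l)=1-\alpha(\neg l)\in(0,1)$ for all literals. We must output, as an exact fraction,
$$\mathrm{NORM}=\sum_{\mathbf x:\ \mathcal T|_{\mathbf x}\text{ satisfiable}}\Big(\prod_{l\in\mathbf x}\alpha(l)\Big)\frac{\mathit{val}(\mathcal T|_{\mathbf x}\wedge q)}{\mathit{val}(\mathcal T|_{\mathbf x})},$$
where $\mathit{val}$ is the weighted model count. SUCC$^{sm}$ is the case in which all inner probabilities are $1/2$.

An sd-DNNF is a smooth, deterministic and decomposable NNF. We assume that it mentions all variables of its theory.

**Definition 2 ($\mathbf X$-Determinism).** An sd-DNNF is *$\mathbf X$-deterministic* if, at each or-node that mentions an outer variable, every assignment to $\mathbf X$ leaves at most one child satisfiable.

A *vtree* is a rooted binary tree whose leaves are the variables, and $U_v$ is the set of variables below its node $v$. An sd-DNNF is *structured* if its and-nodes split their variables according to one vtree. OBDDs and SDDs convert to this form in polynomial time. The vtree need bear no relation to $\mathbf X$.

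**Definition 3 (Rank, Width, Network).** For a function $f$ and a set $U$ of its variables, view $f$ as a matrix with rows indexed by assignments to $U$ and columns by assignments to the rest. Its rank over $\mathbb Q$ is $\mathrm{rank}_U(f)$. The *width* of a structured sd-DNNF for $\mathcal T$ is $w=\max(2,\max_v\mathrm{rank}_{U_v}(\mathcal T))$.

A *(tree tensor) network* on a vtree has a rational vector for each value of each leaf variable, and a bilinear map at each internal node. Bottom-up evaluation gives a vector $h_v(\mathbf u)$ for each assignment $\mathbf u$ to $U_v$. At the root this is a scalar, the value of the network. Variables may have any finite domain.

A structured sd-DNNF of size $s$ becomes a network when or-nodes are read as sums and and-nodes as products. Its width is $O(s)$; see de Colnet and Szeider (2026), who call this measure factor rank. A CNF of primal treewidth $k$ compiles in time $2^{O(k)}\mathrm{poly}(|\mathcal T|)$ into a structured sd-DNNF of width $2^{O(k)}$ (Darwiche 2011).

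**Example 1 (Running Example).** Let $\mathcal T_{ex}=\bigwedge_{i<m}\big(x_i\to(y_i\leftrightarrow y_{i+1})\big)$, with outer variables $x_i$. It says that neighbours on a path agree whenever the link between them is present. The treewidth is 2. No inner variable is defined, even after conditioning on $\mathbf X$, and there are $2^{m-1}$ different residuals.

## 3 Prime Residuals

**Definition 4 (Prime Factor).** Let $R$ be a satisfiable theory. A theory $p$ over a nonempty set $\mathit{sc}(p)$ of its variables, the *scope* of $p$, is a *factor* of $R$ if $R=p\wedge R'$ for a theory $R'$ over the remaining variables. A satisfiable theory is *prime* if it is its own only factor.

A factor is the projection of $R$ to its scope. A nonempty set $B$ is the scope of a factor iff the models of $R$ are closed under exchanging their $B$-parts. The sets with this closure property form a Boolean algebra, whose atoms are the scopes of the prime factors. Thus $R$ is the conjunction of its prime factors, and their scopes partition its variables. This is the prime factorization of relations of Olteanu et al. (2008).

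**Definition 5 (Prime Count, Factored Theory).** For $y\in\mathbf Y$, let $\Pi_y$ be the set of prime factors of satisfiable residuals that have $y$ in their scope. Put $\Pi=\bigcup_y\Pi_y$. The *prime count* of $\mathcal T$ is $r=\max_y|\Pi_y|$, and we write $d=\max(1,\lceil\log r\rceil)$.

The *factored theory* $\mathcal T^\sharp$ has the variables $\mathbf X$ and, in place of each $y\in\mathbf Y$, a variable $z_y$ with domain $\Pi_y$. Its models are the pairs $(\mathbf x,\mathbf z)$ such that $\mathcal T|_{\mathbf x}$ is satisfiable and each $z_y$ is its prime factor containing $y$.

**Example 2 (cont.).** The prime factors for $\mathcal T_{ex}$ are the theories $y_a=\dots=y_b$ with $a\le b$. So $|\Pi_{y_i}|=i(m-i+1)$ and $r=O(m^2)$. In contrast, $\bigwedge_{i\le m}(q\to(x_i\leftrightarrow y_i))$ with inner variables $q,y_i$ also has treewidth 2. All its residuals are prime, and $r=2^m$.

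Every $z_y$ is defined by $\mathbf X$ in $\mathcal T^\sharp$, so the second level disappears. To make this precise, fix an order on $\mathbf Y$ and let $\mathit{first}(p)$ be the first variable of $\mathit{sc}(p)$.

**Lemma 6 (Collapse to the First Level).** *Let $A$ be multiplicative. Label the value $p$ of $z_y$ by $t(\mathit{val}(p))$ if $y=\mathit{first}(p)$, and by one otherwise. Keep the labels $\alpha_O$. Then $\mathrm{2AMC}(A)$ is the AMC value of $\mathcal T^\sharp$ over $\mathcal S_O$.*

*Proof.* Unsatisfiable residuals contribute zero. Every other $\mathbf x$ extends to exactly one model of $\mathcal T^\sharp$. By distributivity, $\mathit{val}(\mathcal T|_{\mathbf x})$ is the product of the values of its prime factors, and $t$ preserves this product. ∎

## 4 Dropping the Order Constraints

To use Lemma 6 we must compile $\mathcal T^\sharp$. Whether $p$ is a factor of $\mathcal T|_{\mathbf x}$ is a statement about all inner assignments, and such quantification usually increases the width exponentially. We show that $O(d)$ copies of the theory suffice instead.

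Take an indeterminate $a_l$ for each inner literal, and let $G_R(a)=\sum_{\mathbf m\models R}\prod_{l\in\mathbf m}a_l$. With $d$ disjoint copies $a^{(0)},\dots,a^{(d-1)}$ of the indeterminates, put
$$\widehat R=\prod_{j<d}G_R(a^{(j)}).$$
For $J\subseteq\mathbf Y$, let $K_J$ be the field of rational functions over $\mathbb Q$ in those $a_l^{(j)}$ for which $l$ is *not* a literal over $J$. A *$J$-cover* is a set $S\subseteq\Pi$ whose scopes are pairwise disjoint, each meet $J$, and together contain $J$. We write $\widehat S=\prod_{p\in S}\widehat p$.

**Lemma 7 (Independence of Covers).** *For every $J\subseteq\mathbf Y$, the polynomials $\widehat S$ of the $J$-covers $S$ are linearly independent over $K_J$.*

*Proof (Sketch).* For $|J|=1$, reduce modulo 2 and replace the $j$-th copy of each indeterminate by its $2^j$-th power. The coefficient matrix becomes a Vandermonde matrix with $2^d\ge r$ columns, and primality makes its nodes distinct. Larger sets follow by induction. ∎

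There may be exponentially many covers, yet $d$ depends only on the number of factors through one variable. This leads to our central result.

**Theorem 8 (Rank of the Factored Theory).** *For every $U\subseteq\mathbf X\cup\mathbf Y$, identifying $z_y$ with $y$,*
$$\mathrm{rank}_U(\mathcal T^\sharp)\le\mathrm{rank}_U(\mathcal T)^{2d}.$$

*Proof (Sketch).* By Lemma 7, a linear functional acting on one side of the bipartition can test which prime factors meet that side. It uses $d$ copies of $\mathcal T$. Up to scaling rows and columns, $\mathcal T^\sharp$ is the product of the tests for the two sides. ∎

So a small network for $\mathcal T^\sharp$ exists on the given vtree. We can find it without knowing $\Pi$ or $r$.

**Theorem 9 (Compiling the Factored Theory).** *From a structured sd-DNNF for $\mathcal T$ of size $s$ and width $w$, we can compute all sets $\Pi_y$ and a network for $\mathcal T^\sharp$ in deterministic time $\mathrm{poly}(s)\cdot w^{O(d)}$.*

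*Proof (Sketch).* We adapt the exact learning algorithm for multiplicity automata (Beimel et al. 2000; Marušić and Worrell 2015) and answer its queries ourselves. A membership query amounts to factoring one residual. An equivalence query reduces to polynomially many identities between networks. Theorem 8 bounds the number of rounds. ∎

**Theorem 10 (2AMC on Unconstrained Circuits).** *Let $\mathcal T$ be given as a structured sd-DNNF of size $s$ and width $w$. Every multiplicative instance on $\mathcal T$ with an admissible outer semiring can be solved in time*
$$\mathrm{poly}(s)\cdot w^{O(\log 2r)}$$
*with at most $nr$ calls to $t$. For a CNF of treewidth $k$, the time is $\mathrm{poly}(|\mathcal T|)\cdot(2r)^{O(k)}$. For MAP, MEU and normalized inference with rational labels, these bounds hold for bit operations, up to a polynomial in the length of the labels.*

*Proof (Sketch).* Apply Lemma 6 to the network of Theorem 9. In a $\mathbb Q$-algebra we evaluate it directly. In a selective semiring we keep a basis of maximum weight at each node, following Bodlaender et al. (2015). ∎

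The time is polynomial if $r$ is bounded, and also if $w$ is bounded and $r$ is polynomial. The latter applies to $\mathcal T_{ex}$.

## 5 Lower Bounds

We now show that large prime counts are an obstacle on every theory. A *black-box algorithm* is a deterministic algorithm that accesses $t$ only by calling it, and is correct for every multiplicative $t$. It may depend arbitrarily on the theory, the semirings and the labels, and may use unlimited time. Evaluating a compiled circuit in two semirings is such an algorithm, whichever circuit property makes it correct.

**Theorem 11 (Calls to the Transformation).** *For every $\mathcal T$ there are an inner semiring and labels such that every black-box algorithm makes at least $r$ calls for some $t$. The outer semiring can be $(\mathbb Q_{\ge0},+,\cdot)$ or $(\mathbb Q_{\ge0},\max,\cdot)$.*

*Proof (Sketch).* Label the inner literals by indeterminates. The values of $t$ on the $r$ prime factors through one variable can then be varied independently. Fewer than $r$ calls leave one direction unobserved. ∎

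Hence Theorem 10 is within a factor $n$ of the optimal number of calls on each theory. Its running time is also close to optimal. If any black-box method solves all multiplicative instances on $\mathcal T$ in $M$ steps, even after unlimited preprocessing, then $r\le M$. Theorem 10 then runs in time $s^{O(\log 2M)}$.

The next bound concerns one fixed task and all algorithms.

**Theorem 12 (Length of the Exact Answer).** *For every $\mathcal T$ there are a query and literal probabilities of $O(n^3)$ bits such that the reduced denominator of $\mathrm{NORM}$ is at least $2^{r-2}$.*

*Proof (Sketch).* Each prime factor through the query, other than its literals, contributes a fraction to the sum. For a suitable weight of the query, each denominator is divisible by a prime number that cannot cancel. ∎

Finally, the quasi-polynomial dependence is unlikely to be avoidable.

**Theorem 13 (Optimality of the Exponent).** *Under ETH, MAP on OBDDs of size $s$ cannot be solved in time $f(r)\cdot s^{g(r)}$ for any $f$ and any $g(r)=o(\log r)$. On unstructured sd-DNNFs, MAP is NP-hard even for $r\le3$.*

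*Proof (Sketch).* Split a CNF into $k$ parts, and let the inner variables select one part to check. Then $r\le2^k$, and MAP decides whether all parts hold together. ∎

## 6 Dichotomies at Bounded Width

For bounded width, the upper and lower bounds are polynomially related.

**Theorem 14 (Dichotomy).** *Let $\mathcal C$ be a class of CNFs of bounded treewidth, or of structured sd-DNNFs of bounded width, each with a partition $\mathbf X,\mathbf Y$. The following are equivalent.*

1. *The prime count is polynomially bounded on $\mathcal C$.*
2. *The theories in $\mathcal C$ have $\mathbf X$-deterministic sd-DNNFs of polynomial size.*
3. *Such circuits can be compiled in polynomial time.*
4. *Multiplicative 2AMC on $\mathcal C$, over arbitrary commutative semirings, has a polynomial time black-box algorithm.*
5. *It has black-box algorithms whose number of calls is bounded by one polynomial.*
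6. *Exact normalized inference on $\mathcal C$ takes polynomially many bit operations.*

*Proof (Sketch).* The remaining step is from (1) to (3). At bounded width, $\mathcal T^\sharp$ has only $\mathrm{poly}(r)$ different rows at each vtree node. We build one gate per row and substitute each prime factor for its name. ∎

Thus, at bounded treewidth, $\mathbf X$-determinism is complete for black-box 2AMC. No other condition on circuits can make a further class tractable.

Theories often arise from a fixed specification applied to varying data. Let $\varphi(X,Y)$ be a formula of monadic second order logic (MSO) over finite trees on a ranked alphabet. Each tree $\tau$ gives a theory $\mathcal T_\tau$ with an outer variable $x_v$ and an inner variable $y_v$ per node. Its models are the pairs of node sets that satisfy $\varphi$.

**Theorem 15 (Decidable Gap).** *For each $\varphi$, exactly one of the following holds, and we can decide which.*

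- *The satisfiable theories $\mathcal T_\tau$ meet all conditions of Theorem 14.*
- *For some $\varepsilon>0$ and all large $N$, some tree with at most $N$ nodes has prime count at least $2^{\varepsilon N}$.*

*Proof (Sketch).* Having the same prime factor through a node is expressible in MSO. So the prime factors are counted by an MSO query, and the growth dichotomy of Gallot et al. (2026) applies. ∎

In the second case, Theorems 11 and 12 give exponential lower bounds.

## 7 Conclusion

Definability is the simplest case of the prime factorization of residuals. For multiplicative transformations, the number of prime factors through a variable determines the black-box cost of the second level. It does so up to a polynomial at bounded width. On general structured circuits with admissible outer semirings, it does so up to a quasi-polynomial.

The lower bounds for individual theories concern black-box algorithms and exact normalized inference with weighted inner literals. They do not exclude faster approximation, or algorithms that exploit one particular task, such as MAP or unweighted SUCC$^{sm}$, on a class with large prime count. We have not implemented the algorithm.

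## Appendix A: Full Proofs and Auxiliary Lemmas

### A.1 Full Proofs

#### Proof of Lemma 7

*Step 1: prime theories have irreducible polynomials over $\mathbb F_2$.* The polynomial $G_p$ is homogeneous of degree one in $(a_y,a_{\neg y})$ for each $y\in\mathit{sc}(p)$. If $G_p=gh$, then $g$ and $h$ are homogeneous in each such pair, so each pair occurs in exactly one of them. No monomials cancel in the product. The models of $p$ therefore form a Cartesian product along this partition of the scope, and primality forces $g$ or $h$ to be constant.

Now let $p\ne q$ be in $\Pi_y$, and write $G_p=a_yP+a_{\neg y}P'$ and $G_q=a_yQ+a_{\neg y}Q'$. We claim that
$$PQ'-P'Q\neq0\quad\text{in }\mathbb F_2[a].\tag{1}$$
Otherwise $QG_p=PG_q$ and $Q'G_p=P'G_q$. As $G_p$ and $G_q$ are distinct irreducibles, $G_p$ divides $P$ and $P'$. These have degree zero in $(a_y,a_{\neg y})$, so both vanish. This contradicts $G_p\ne0$.

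*Step 2: $J=\{y\}$.* Expand $\widehat p$ in the indeterminates of $y$. Its coefficients are indexed by the integers $e=\sum_je_j2^j$ with $e_j\in\{0,1\}$, and equal
$$N_{p,e}=\prod_{j<d}P(a^{(j)})^{e_j}\,P'(a^{(j)})^{1-e_j}.$$
Reduce modulo 2 and substitute $a_l^{2^j}$ for $a_l^{(j)}$. Squaring is additive in characteristic 2, so $P(a^{(j)})$ becomes $P^{2^j}$. Thus $N_{p,e}$ becomes $P^e(P')^{2^d-1-e}$.

By (1), the pairs $(P:P')$ for $p\in\Pi_y$ are distinct points of the projective line over $\mathbb F_2(a)$. There are at most $2^d$ of them, so this homogeneous Vandermonde matrix has full row rank. Hence some maximal minor of $N$ was already nonzero as an integer polynomial, and $N$ has full row rank over $K_{\{y\}}$.

*Step 3: induction on $|J|$.* The only $\emptyset$-cover is empty and has polynomial 1. Let $y\in J$, and suppose that $\sum_Sc_S\widehat S=0$ with $c_S\in K_J$. Grouping by the member of $S$ that contains $y$ gives
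$$\sum_{p\in\Pi_y}\widehat p\,g_p=0,\qquad g_p=\sum_{S\ni p}c_S\,\widehat{S\setminus\{p\}}.$$
Each $g_p$ lies in $K_{\{y\}}$, so $g_p=0$ by Step 2. For fixed $p$, the sets $S\setminus\{p\}$ are distinct $(J\setminus\mathit{sc}(p))$-covers, and $c_S\in K_J\subseteq K_{J\setminus\mathit{sc}(p)}$. By induction, all $c_S$ vanish. ∎

#### Proof of Theorem 8

Let $J=\mathbf Y\cap U$, $J'=\mathbf Y\setminus U$ and $\rho=\mathrm{rank}_U(\mathcal T)$. Split each outer assignment as $\mathbf x=\mathbf u\mathbf u'$, with $\mathbf u$ inside $U$. Put $F_{\mathbf x}=\widehat{\mathcal T|_{\mathbf x}}$.

A rank decomposition of $\mathcal T$ writes $G_{\mathcal T|_{\mathbf x}}$ as a sum of $\rho$ products. In each product, one factor depends only on $\mathbf u$ and the indeterminates of $J$, and the other only on $\mathbf u'$ and those of $J'$. Multiplying $d$ copies gives
$$F_{\mathbf x}=\sum_{i=1}^{\rho^d}A_i(\mathbf u)B_i(\mathbf u'),\qquad A_i(\mathbf u)\in K_{J'},\quad B_i(\mathbf u')\in K_J.\tag{2}$$

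A row of $\mathcal T^\sharp$ is zero unless there is a $J$-cover $S$ such that each $z_y$ with $y\in J$ is the member of $S$ containing $y$. We index the remaining rows by pairs $(\mathbf u,S)$. Likewise, we index columns by pairs $(\mathbf u',S')$ with $S'$ a $J'$-cover. For a satisfiable residual, let $S(\mathbf x)$ and $S'(\mathbf x)$ be the sets of its prime factors that meet $J$ and $J'$, respectively. The entry at $(\mathbf u,S),(\mathbf u',S')$ is 1 iff $\mathcal T|_{\mathbf x}$ is satisfiable, $S=S(\mathbf x)$ and $S'=S'(\mathbf x)$.

By Lemma 7, there is a $K_J$-linear map $\phi_S:K_\emptyset\to K_J$ that sends $\widehat S$ to 1 and the polynomial of every other $J$-cover to 0. Choose $K_{J'}$-linear maps $\psi_{S'}$ in the same way. For a satisfiable residual, $F_{\mathbf x}$ is the product of the $\widehat p$ over its prime factors $p$. With $p$ ranging over these factors, we get
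$$\phi_S(F_{\mathbf x})=[S=S(\mathbf x)]\prod_{\mathit{sc}(p)\subseteq J'}\widehat p,\qquad\psi_{S'}(F_{\mathbf x})=[S'=S'(\mathbf x)]\prod_{\mathit{sc}(p)\subseteq J}\widehat p.$$
For an unsatisfiable residual, both values are zero.

Let $I(S)$ be the product of the $\widehat p$ with $p\in S$ and $\mathit{sc}(p)\subseteq J$. Define $I'(S')$ symmetrically. When both brackets equal 1, the two products above are $I'(S')$ and $I(S)$. So in all cases the entry equals
$$\frac{\phi_S(F_{\mathbf x})\,\psi_{S'}(F_{\mathbf x})}{I(S)\,I'(S')}=\sum_{i,j=1}^{\rho^d}\frac{\phi_S(A_i(\mathbf u))\,A_j(\mathbf u)}{I(S)}\cdot\frac{B_i(\mathbf u')\,\psi_{S'}(B_j(\mathbf u'))}{I'(S')},$$
where we used (2) and linearity. Each summand is a function of the row times a function of the column. The rank over $K_\emptyset$ is therefore at most $\rho^{2d}$. The matrix is rational, so it has the same rank over $\mathbb Q$. ∎

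#### Proof of Theorem 9

Write $f=\mathcal T^\sharp$. We use the network operations of Lemma i below. By Lemma ii we can factor any given residual, and hence evaluate $f$ at any point. Each prime factor is stored as a conditioning of $\mathcal T$, and factors are compared by a zero test.

*The hypothesis.* We maintain sets $\Lambda_y\subseteq\Pi_y$ of known factors, initially those of one satisfiable residual. For each non-root vtree node $v$, we maintain a list $R_v$ of assignments to $U_v$ and a list $C_v$ of assignments to the other variables. The matrix $M_v=f(R_v,C_v)$ is kept square and invertible. Both lists start empty. At the root, $C_v$ holds the empty assignment and $M_v=(1)$.

These data define a network $H$. At a leaf, put $h_v(\sigma)=f(\sigma,C_v)M_v^{-1}$ for Boolean values and known factors $\sigma$, and $h_v(\sigma)=0$ for unknown factors. At a node $v$ with children $v_1,v_2$, put
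$$h_v(\mathbf u_1\mathbf u_2)=\sum_{\mathbf a\in R_{v_1},\,\mathbf b\in R_{v_2}}h_{v_1}(\mathbf u_1)_{\mathbf a}\;h_{v_2}(\mathbf u_2)_{\mathbf b}\;f(\mathbf a\mathbf b,C_v)M_v^{-1}.$$

*Testing whether $H=f$.* For a known factor $p$, fix a model $\mathbf b_p$. Let $\gamma_y(p)$ be its number of models if $y=\mathit{first}(p)$, and 1 otherwise. We test whether the following functions vanish identically. Here $\mathbf m$ ranges over assignments to $\mathbf Y$, and $\mathbf z$ over known factors.

- (a) $H(\mathbf x,\mathbf z)\,[z_y=p]\,\big(\mathcal T(\mathbf x,\mathbf m)-p(\mathbf m)\,\mathcal T|_{\mathbf b_p}(\mathbf x,\mathbf m)\big)$, for each $y$ and each $p\in\Lambda_y$.
- (b) $H(\mathbf x,\mathbf z)\big(\sum_{\mathbf m}\mathcal T(\mathbf x,\mathbf m)-\prod_y\gamma_y(z_y)\big)$.
- (c) $\mathcal T(\mathbf x,\mathbf m)\big(1-\sum_{\mathbf z}H(\mathbf x,\mathbf z)\big)$.

Placing $y$ and $z_y$ at the same leaf, each of these is a network of size polynomial in $s$ and the size of $H$.

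If $f(\mathbf x,\mathbf z)=1$, then (a) and (b) vanish at $(\mathbf x,\mathbf z)$. A nonzero point of either therefore has $H\neq0$ and $f=0$, and is a counterexample.

Suppose that (a) and (b) vanish, and let $H(\mathbf x,\mathbf z)\ne0$. By (b), $\mathcal T|_{\mathbf x}$ is satisfiable. By (a), each $z_y$ is a factor of it. As $z_y$ is prime and contains $y$, we get $f(\mathbf x,\mathbf z)=1$. So the support of $H$ lies in that of $f$.

For a satisfiable residual with factorization $\mathbf z(\mathbf x)$, it follows that $\sum_{\mathbf z}H(\mathbf x,\mathbf z)=H(\mathbf x,\mathbf z(\mathbf x))$. If (c) is nonzero at $\mathbf x$, then $(\mathbf x,\mathbf z(\mathbf x))$ is a counterexample. If (c) vanishes too, then $H=f$, which also forces $\Lambda_y=\Pi_y$.

*Using a counterexample $\mathbf e$.* If $\mathbf e$ contains unknown factors, we add them and begin a new round. Otherwise, write $\mathbf e_v$ for its restriction to $U_v$, and call $v$ *good* if $h_v(\mathbf e_v)M_v=f(\mathbf e_v,C_v)$. Leaves are good and the root is not. Choose a node $v$ that is not good but has good children $v_1,v_2$.

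Abbreviate $\mathbf e_i=\mathbf e_{v_i}$, $\lambda=h_{v_1}(\mathbf e_1)$ and $\mu=h_{v_2}(\mathbf e_2)$. For some $\mathbf c\in C_v$ we have $f(\mathbf e_1\mathbf e_2\mathbf c)\ne\sum_{\mathbf a,\mathbf b}\lambda_{\mathbf a}\mu_{\mathbf b}f(\mathbf a\mathbf b\mathbf c)$. Hence one of two cases occurs.

- $f(\mathbf e_1\mathbf e_2\mathbf c)\ne\sum_{\mathbf a}\lambda_{\mathbf a}f(\mathbf a\mathbf e_2\mathbf c)$. We add $\mathbf e_1$ to $R_{v_1}$ and $\mathbf e_2\mathbf c$ to $C_{v_1}$.
- $f(\mathbf a\mathbf e_2\mathbf c)\ne\sum_{\mathbf b}\mu_{\mathbf b}f(\mathbf a\mathbf b\mathbf c)$ for some $\mathbf a\in R_{v_1}$. We add $\mathbf e_2$ to $R_{v_2}$ and $\mathbf a\mathbf c$ to $C_{v_2}$.

Since the child is good, the difference of the two sides is the Schur complement of its old matrix in the enlarged one. The enlarged matrix is therefore invertible.

*Running time.* Invertibility and Theorem 8 give $|R_v|\le w^{2d}$. So there are at most $nr+2nw^{2d}$ rounds, and $r\le w^d$. The entries of $H$ come from inverses of 0/1 matrices of order at most $w^{2d}$, and have length polynomial in that order. Each round thus takes time $\mathrm{poly}(s,w^d)$. ∎

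#### Proof of Theorem 10

Compute the network of Theorem 9. For each $p\in\Pi$, conditioning the input gives an sd-DNNF for $p$, on which we evaluate $\mathit{val}(p)$. We obtain the labels of Lemma 6 with $|\Pi|\le nr$ calls. It remains to compute the AMC value of $\mathcal T^\sharp$. Call the product of the labels in an assignment its *weight*.

In a $\mathbb Q$-algebra, replace each leaf by the sum of its vectors, each multiplied by the label of its value. Then apply the bilinear maps. By multilinearity, the result is the sum of the weights of all models.

In a selective semiring, write $a\ge b$ if $a\oplus b=a$. This is a total order, and multiplication preserves it by distributivity. At each node we compute a list $L_v$ of assignments with linearly independent vectors, subject to the following invariant:

> For each assignment $\mathbf u$ to $U_v$, the vector $h_v(\mathbf u)$ is spanned by the vectors of members of $L_v$ whose weight is at least that of $\mathbf u$.

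At a leaf, the candidates for $L_v$ are all its values. At an internal node, they are the combinations of a member of $L_{v_1}$ with a member of $L_{v_2}$. The candidates have the spanning property, by bilinearity and monotonicity. We scan them by decreasing weight and keep those whose vectors are independent of the ones kept before. This preserves the property, and $|L_v|$ is at most the dimension at $v$. At the root, a single assignment remains. It is a model of maximum weight, and this weight is the AMC value.

For the three concrete tasks, all numbers arise from evaluating decomposable circuits and networks, from quotients of such values, or from Gaussian elimination. Their lengths are therefore polynomial in the sizes of these objects and of the labels. For CNFs, insert $w=2^{O(k)}$. ∎

#### Proof of Theorem 11

Take $\mathcal S_I=\mathbb N[a]$, $\alpha_I(l)=a_l$ and $\alpha_O=1$, so that $\mathit{val}(R)=G_R$. Choose $y$ with $\Pi_y=\{p_1,\dots,p_r\}$. The argument of Step 1 for Lemma 7 shows that the $G_{p_i}$ are irreducible and pairwise non-associate over $\mathbb Q$. For $g\ne0$, let $\nu(g)\in\mathbb Z^r$ list their multiplicities in $g$. Each $c\in\mathbb Z^r$ gives a multiplicative transformation
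$$t_c(g)=2^{\langle c,\nu(g)\rangle},\qquad t_c(0)=0.$$

Suppose that an algorithm makes fewer than $r$ calls when run with $t_0$. Then some $c\neq0$ is orthogonal to $\nu(g)$ for all nonzero arguments $g$ of these calls. After scaling $c$ by a positive or negative integer, we have $c_i>n$ for some $i$. The algorithm receives the same answers under $t_c$, and so returns the same value.

Under $t_0$, the correct value is at most $2^n$. Some residual has the factor $p_i$, and its polynomial has the $i$-th unit vector as $\nu$. Under $t_c$, the correct value is therefore at least $2^{c_i}>2^n$. This is a contradiction for both outer semirings. ∎

#### Proof of Theorem 12

Choose the query $q$ with $|\Pi_q|=r$. Let $p_1,\dots,p_h$ be the members of $\Pi_q$ other than the literals $q$ and $\neg q$. Then $r-2\le h\le2^n$, and we may assume $h\ge1$. Write $G_{p_i}=a_qP_i+a_{\neg q}P_i'$. Both $P_i$ and $P'_i$ are nonzero, since a prime theory that entails a literal equals that literal.

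By (1), the polynomial $\prod_{i<j}(P_iP_j'-P_i'P_j)$ is nonzero. It has degree less than $4^n$ in each indeterminate, so it is nonzero at some point with coordinates in $\{1,\dots,4^n\}$. Use this point as the weights of the inner literals other than $q,\neg q$. Let $A_i/B_i$ be the value of $P_i/P_i'$ in lowest terms. These fractions are distinct, and $1\le A_i,B_i\le2^{3n^2}$.

Give $\neg q$ weight 1, and give $q$ a positive integer weight $\theta$. Scale the two weights of each inner variable to sum to one, which changes no quotient. Give all outer literals probability $1/2$. In each quotient, the factors that do not contain $q$ cancel. Thus
$$2^{|\mathbf X|}\,\mathrm{NORM}=c_0+\sum_{i=1}^h\frac{c_i\,\theta A_i}{L_i},\qquad L_i=\theta A_i+B_i.\tag{3}$$
Here $c_0$ is an integer, and $c_i\in[1,2^n]$ counts the assignments $\mathbf x$ whose residual has the factor $p_i$.

Put $D_i=c_iB_i\prod_{j\ne i}|A_iB_j-A_jB_i|$. Suppose that each $L_i$ is divisible by a prime number $\ell_i$ that does not divide $D_i$. Then $\ell_i$ does not divide $c_i\theta A_i$, since it divides neither $c_i$ nor $B_i$. It divides no $L_j$ with $j\neq i$, since $A_jL_i-A_iL_j=A_jB_i-A_iB_j$. So the $\ell_i$ are distinct, and by (3) they all divide the reduced denominator of $\mathrm{NORM}$. This denominator is then at least $2^h$.

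We find a suitable $\theta$ by Rankin's method for counting smooth numbers. Put $K=4n$ and $\sigma=1-1/K$. We have $\log D_i\le6n^22^n<2^K$, so $D_i$ has fewer than $2^K$ prime divisors $\ell$. Hence
$$\sum_{\ell\mid D_i}\ell^{-\sigma}\le\sum_{j=2}^{2^K}j^{-\sigma}\le2\sum_{j=2}^{2^K}\frac1j\le2K.$$
Since $(1-u)^{-1}\le e^{4u}$ for $0\le u\le2^{-1/2}$, the number of positive integers up to $W$ all of whose prime divisors divide $D_i$ is at most
$$W^\sigma\prod_{\ell\mid D_i}(1-\ell^{-\sigma})^{-1}\le2^{12K}W^\sigma.$$
As $\theta$ ranges over $1,\dots,Z$, the values of $L_i$ are distinct and at most $2^{3n^2+1}Z$. Summing over $i$, at most $2^{3n^2+49n+1}Z^{1-1/K}$ choices of $\theta$ fail. For $Z=2^{K(3n^2+49n+2)}$ this is $Z/2$. So a suitable $\theta$ with $O(n^3)$ bits exists. ∎

#### Proof of Theorem 13

Given theories $C_1,\dots,C_k$ over $\mathbf X$, take inner variables $y_1,\dots,y_k$ and put
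$$\mathcal T=\bigvee_{i\le k}\Big(C_i\wedge y_i\wedge\bigwedge_{j\ne i}\neg y_j\Big).$$
There are at most $2^k-1$ satisfiable residuals, so $r<2^k$. With uniform probabilities, the MAP value is a known multiple of the largest number of $C_i$ that hold together.

By ETH and the sparsification lemma (Impagliazzo et al. 2001), there are $c,\delta>0$ such that 3-SAT with $m$ variables and $cm$ clauses cannot be solved in time $O(2^{\delta m})$. Split such a formula into $k$ parts $C_i$ with at most $\lceil cm/k\rceil$ clauses each, where $k$ is a constant. Each part mentions at most $3\lceil cm/k\rceil$ variables. Reading the $y_i$ first, we can construct an OBDD for $\mathcal T$ of size $s\le\mathrm{poly}(m)\,2^{3cm/k}$ in time $\mathrm{poly}(s)$.

Now $\max_{r<2^k}f(r)$ is a constant, and $\max_{r<2^k}g(r)=o(k)$. For large enough $k$, the assumed algorithm decides satisfiability in time $O(2^{\delta m})$, a contradiction.

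For the second claim, let $k=2$ and let $C_1,C_2$ be free binary decision diagrams. Satisfiability of their conjunction is NP-complete (Fortune et al. 1978). The theory $\mathcal T$ is again such a diagram, and hence converts to an sd-DNNF in polynomial time. It has $r\le3$. ∎

#### Proof of Theorem 14

We may assume that the input is a structured sd-DNNF of bounded width $w$. The implications (3)⇒(2) and (4)⇒(5) are immediate. Theorem 11 gives (5)⇒(1), Theorem 10 gives (1)⇒(6), and Theorem 12 gives (6)⇒(1).

For (2)⇒(5) and (3)⇒(4), we evaluate an $\mathbf X$-deterministic sd-DNNF bottom-up, as in Wang et al. (2024). For a node $g$, consider $t(\mathit{val}(g|_{\mathbf x}))$. At an and-node, this is the product of the corresponding values of the children. At an or-node with outer variables it is their sum, as at most one child is satisfiable. By smoothness and decomposability, the outer sum over $\mathbf x$ distributes through these equations. So $t$ is needed only at nodes without outer variables, at most once each.

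It remains to prove (1)⇒(3). We first count the different nonzero rows of $\mathcal T^\sharp$ at a vtree node $v$, in the notation of the proof of Theorem 8 with $U=U_v$. For a nonzero row $(\mathbf u,S)$, let $C\subseteq S$ consist of the factors that meet both $J$ and $J'$. Rows with different sets $C$ have disjoint supports and are thus linearly independent. So at most $w^{2d}$ sets $C$ occur.

Fix $C$. A 0/1 matrix of rank at most $w$ has at most $2^w$ different rows. This applies to $\mathcal T$. It also applies to $\bigwedge C$, whose matrix is a submatrix of that of $\mathcal T$, obtained by fixing a suitable $\mathbf x$ and models of the other factors. For an assignment $\mathbf m$ to $J$, the theory $(\bigwedge S)|_{\mathbf m}$ is zero or a row of $\bigwedge C$. Hence the set
$$\Big\{\big(\mathcal T|_{\mathbf u\mathbf m},\ (\textstyle\bigwedge S)|_{\mathbf m}\big)\ :\ \mathbf m\text{ an assignment to }J\Big\}$$
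takes at most $2^{2^w(2^w+1)}$ values.

This set and $C$ determine the row. Indeed, by unique factorization, the entry in column $(\mathbf u',S')$ is 1 iff the members of $S'$ that meet $J$ are exactly $C$, and
$$\mathcal T|_{\mathbf u\mathbf m\mathbf u'}=(\textstyle\bigwedge S)|_{\mathbf m}\wedge\bigwedge(S'\setminus C)\quad\text{for all }\mathbf m.$$
For bounded $w$, there are therefore $\mathrm{poly}(r)$ different rows.

Call the set of assignments that share a nonzero row a *class*. The row of a combined assignment depends only on the rows of its two parts, and is zero if either is zero. We can thus enumerate the classes bottom-up by representatives. Rows are compared by zero tests on the network of Theorem 9.

As in Bova and Szeider (2017), we create a gate $g_\kappa$ for each class $\kappa$.

- At an outer leaf, $g_\kappa$ is the disjunction of the literals in $\kappa$.
- At the leaf of $z_y$, the class holds a single factor $p$, since $z_y$ is defined by $\mathbf X$. The gate is an sd-DNNF for $p$ if $y=\mathit{first}(p)$, and true otherwise.
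- At an internal node, $g_\kappa$ is the disjunction of all $g_{\kappa_1}\wedge g_{\kappa_2}$ such that $\kappa_1$ and $\kappa_2$ combine into $\kappa$.

By induction,
$$g_\kappa\equiv\bigvee_{(\mathbf u,S)\in\kappa}\Big(\mathbf u\wedge\bigwedge\{p\in S:\mathit{first}(p)\in J\}\Big).$$
At the root, this is $\mathcal T$.

The circuit is decomposable, because the members of a cover have disjoint scopes. The inner variables of each disjunct are those of $J$ outside the scopes in $C$, together with the scopes in $C$ whose first variable is in $J$. The set $C$ depends only on $\kappa$, so the circuit is smooth.

Finally, two members of a class have a common completion to a model of $\mathcal T^\sharp$. As $\mathbf x$ determines $\mathbf z$, they coincide if they have the same $\mathbf u$. Different children of $g_\kappa$ represent disjoint sets of members, and hence disjoint sets of assignments $\mathbf u$. So the circuit is deterministic and $\mathbf X$-deterministic. It is built in time $\mathrm{poly}(s,r)$. ∎

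#### Proof of Theorem 15

A deterministic tree automaton for $\varphi$ (Thatcher and Wright 1968) yields structured sd-DNNFs for the $\mathcal T_\tau$ of linear size and bounded width. So Theorem 14 applies.

A nonempty node set $B$ is the scope of a factor of the satisfiable residual for $X$ iff
$$\forall Y,Y':\ \varphi(X,Y)\wedge\varphi(X,Y')\to\varphi\big(X,(Y\setminus B)\cup(Y'\cap B)\big).$$
The prime factor through a node $v$ is the projection of the residual to the least such $B$ containing $v$. So MSO can express that $X$ and $X'$ have satisfiable residuals with the same prime factor through $v$. It can also express the lexicographic order on node sets induced by the preorder traversal.

Let $\psi(X,v)$ say that $X$ has a satisfiable residual and is least among the sets with the same prime factor through $v$. On $\tau$, this query has exactly $\sum_y|\Pi_y|$ results. This number lies between $r$ and $|\tau|\,r$.

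Gallot et al. (2026, Claim 1.2) prove the following for every MSO set query on ranked trees. The maximum number of results over trees with at most $N$ nodes is either polynomially bounded or $2^{\Theta(N)}$, and it is decidable which. Applied to $\psi$, this gives the two cases. ∎

### A.2 Auxiliary Lemmas on Networks

**Lemma i.** *For networks on a common vtree, the following take polynomial time: adding or multiplying two networks, fixing or summing out variables, applying linear maps to individual variables, and finding a nonzero point or reporting that none exists.*

*Proof.* For sums, take direct sums at all nodes and add at the root. For products, take tensor products at all nodes. The next operations change only leaf vectors, where an eliminated variable remains as a leaf with a constant vector. A rational function table $g$ is zero iff $\sum g^2=0$. Fixing variables one at a time while keeping this sum positive finds a nonzero point. After denominators are cleared at each node, bit lengths add up along the tree and stay polynomial. ∎

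The last lemma uses the connection between factoring and identity testing of Shpilka and Volkovich (2010).

**Lemma ii.** *The prime factors of a satisfiable theory $R$ given by a network can be computed in polynomial time, each as a conditioning of $R$.*

*Proof.* Let $g$ be $G_R$ evaluated at $a_{\neg y}=1$ and $a_y\in\{1,2\}$. This function is positive. It arises from $R$ by an invertible linear map at each variable, so it has a network of the same size. For the same reason, it has rank one across a bipartition iff $R$ does.

Join $y$ and $y'$ by an edge if, for some values of the other variables, the $2\times2$ determinant of $g$ in $a_y,a_{y'}$ is nonzero. This takes one zero test per pair. No edge leaves a set $B$ iff all mixed differences of $\log g$ between $B$ and its complement vanish. This holds iff $\log g$ is a function of $B$ plus a function of the complement, that is, iff $R$ has rank one across $B$.

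The connected components are therefore the scopes of the prime factors. To obtain each factor, fix the variables outside its scope according to one model of $R$. ∎
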